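# Distributed Bayesian Detection with Colluding Groups of Byzantines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Bayesian detection from one-bit, conditionally i.i.d. sensors, each of which is independently Byzantine with probability $\alpha$. Kailkhura, Han, Brahma and Varshney showed that Byzantines acting alone can blind a strategy-aware fusion center (FC) exactly when $\alpha\ge1/2$, and that otherwise they should flip every decision. They asked what happens when Byzantines collude in groups. We treat groups of $g$ sensors that are known to the FC and attacked independently of one another. The Byzantines in a group pool their decisions but do not know the hypothesis. There is a critical power $\alpha_g$, from which on the FC can be blinded and below which its error decays exponentially in the number of groups. For $0<\alpha<1/2$ and $g\ge2$, flipping is strictly suboptimal in error exponent, and $\alpha_g<1/2$ for every $g\ge3$. Nevertheless, $\alpha_g>1/7$ for all group sizes and sensor qualities, whereas an arbitrarily small fraction of Byzantines that know the hypothesis can blind sufficiently weak sensors. Finally, as $g\to\infty$ and the local detection and false alarm probabilities tend to $1/2$, we prove that $\alpha_g$ converges to the root $\alpha^*\approx0.38$ of an explicit integral equation.

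## I. Introduction

In a distributed detection network, sensors compress their observations to single bits, and a fusion center (FC) combines the bits to choose between hypotheses $H_0$ and $H_1$. A compromised sensor, called a Byzantine, may report a false bit. Two questions are basic to the security of such a network. How many Byzantines make the reports useless, and what is the most damaging attack when there are fewer? Both were answered in [1] for Byzantines that act alone. The concluding section of [1] raises the case of Byzantines that collude in several groups, which is the subject of this paper.

### A. Related Work

Let $P_f<P_d$ be the local false alarm and detection probabilities, and put $\delta=P_d-P_f$. Marano, Matta and Tong [2] considered Byzantines that know the true hypothesis. For one-bit reports, a fraction $\delta/(1+\delta)$ of these blinds the FC. Rawat et al. [3] let the Byzantines infer the hypothesis from their own decisions, either separately or cooperatively. Their cooperative attack is the closest precursor of our model. Its effect is measured through the Kullback–Leibler divergence of an individual report. Collusion makes the reports dependent, however, so equal marginal laws do not blind an FC that uses the joint law.

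For Byzantines that act separately, the Chernoff information was optimized in [4], and larger alphabets were treated in [5], [6]. Abrardo et al. [7] found numerically that flipping need not be best when the FC observes a sequence of states. Chen and Wang [8] obtained error exponents for a fixed number of Byzantines that know the hypothesis. We are not aware of earlier results on blinding the joint law of the reports of a colluding group.

### B. Main Contributions

Our starting point is the following result.

**Theorem 1 ([1, Lemma 1 and Theorem 3]).** *Suppose that each Byzantine uses only its own decision and that the FC knows the attacking strategy. The FC can be blinded if and only if $\alpha\ge1/2$. For $\alpha\le1/2$, flipping every decision maximizes the probability of error.*

We allow collusion within known groups of size $g$, so that Theorem 1 is the case $g=1$. A large coalition learns the hypothesis with exponentially small error. One might therefore expect the critical power $\alpha_g$ to approach $\delta/(1+\delta)$ as $g$ grows. We show that it never does. For $0<P_f<P_d<1$, our results are as follows.

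- We express the optimal error exponent as the value of a finite convex–concave program. For $0<\alpha<1/2$, flipping is strictly suboptimal once $g\ge2$. Moreover, $\alpha_g<1/2$ once $g\ge3$ (Theorem 2).
- We prove that $\alpha_g>1/7$ for every $g$, and that $\inf_g\alpha_g>\delta/(1+\delta)$ (Theorem 3).
- We determine the limit of $\alpha_g$ as $g\to\infty$ and $P_f,P_d\to1/2$, by matching upper and lower bounds (Theorem 4). Table I compares it with the known thresholds.

**Table I. Critical power as $P_f,P_d\to1/2$**

| Information available to a Byzantine | Critical power |
|---|---|
| Its own decision [1], [3] | $1/2$ |
| The decisions of the Byzantines in its group, $g\to\infty$ | tends to $\alpha^*\approx0.38$ |
| The true hypothesis [2] | tends to $0$ |

Section II describes the model, and Section III gives a criterion for blinding. Section IV treats optimal attacks. Section V proves the lower bounds, and Section VI finds the exact limit. Section VII concludes.

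## II. Distributed Detection in the Presence of Colluding Byzantines

The hypotheses have positive priors $P_0$ and $P_1$. There are $N=ng$ nodes, divided into $n$ fixed groups of size $g$. As in [1], each node is Byzantine with probability $\alpha$, independently of everything else.

### A. Modus Operandi of the Nodes

Under $H_h$, the local decisions $v_i$ are i.i.d. Bernoulli$(p_h)$, where $0<p_0=P_f<p_1=P_d<1$. An honest node reports $u_i=v_i$. Let $S$ be the set of Byzantines in a group. They observe $(S,v_S)$ and draw their reports from an arbitrary conditional law $W(u_S\mid S,v_S)$, called a *strategy*. Different groups may use different strategies, and they randomize independently. The case $n=1$ is collusion among all Byzantines. *Flipping* is the strategy $u_i=1-v_i$ for $i\in S$.

### B. Binary Hypothesis Testing at the Fusion Center

The FC knows $\alpha$, the groups and the strategies, but not the sets $S$. It applies the maximum a posteriori rule. Let $P_E^*$ be its probability of error, maximized over the strategies.

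Write $R_h^W$ for the law of one group's report vector $u$ under $H_h$. Following [1], the FC is *blind* if its posterior always equals its prior. This happens exactly when $R_0^W=R_1^W$ in every group.

We write $\bar\alpha=1-\alpha$, $q_h=1-p_h$, $|u|=\sum_iu_i$ and $x^+=\max(x,0)$. The binomial mass function is $\mathsf B_{b,p}(j)$. Relative entropy is $D(\cdot\|\cdot)$, and its binary version is $d(\cdot\|\cdot)$. Standard facts about relative entropy and binomial probabilities can be found in [9].

## III. Critical Power to Blind the Fusion Center

For $\varphi:\{0,\dots,g\}\to\mathbb R$, define
$$F(\varphi)=\sum_{b=0}^g\mathsf B_{g,\alpha}(b)\sum_{j=0}^b\min_{0\le m\le b}\Big[\mathsf B_{b,p_1}(j)\,\mathbb E\varphi(m+X_1)-\mathsf B_{b,p_0}(j)\,\mathbb E\varphi(m+X_0)\Big],\tag{1}$$
where $X_h\sim\mathrm{Bin}(g-b,p_h)$. Here $b$ Byzantines see $j$ ones and report $m$ ones.

**Lemma 1.** *Blinding is possible if and only if $F(\varphi)\le0$ for all $\varphi$. The values of $\alpha$ for which it is possible form an interval $[\alpha_g,1]$, with $\alpha_g\le1/2$.*

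*Proof.* Given $(b,j)$, the pair $(S,v_S)$ is uniform under both hypotheses. Hence the laws of $|u|$ depend only on the induced kernel $W(m\mid b,j)$. Any such kernel can be implemented by placing the $m$ ones uniformly in $S$, which makes $u$ exchangeable. Blinding is therefore possible exactly when the two laws of $|u|$ can be made equal.

The attainable differences of these laws form a compact convex set, and $F(\varphi)$ is the least inner product of $\varphi$ with a point of that set. The separating hyperplane theorem gives the criterion.

The set of blinding values of $\alpha$ is closed, by continuity of $F$. It contains $1/2$, where flipping makes $u$ uniform. If it contains $\alpha$, it contains every $\alpha'>\alpha$, because each Byzantine can act as an honest node with probability $1-\alpha/\alpha'$. ∎

Thus a blinding strategy, when one exists, is found by a linear program in the variables $W(m\mid b,j)$. The functional $F$ is positively homogeneous and unchanged by adding constants. We may therefore restrict it to the compact set of *normalized* $\varphi$, those with minimum $0$ and maximum $1$.

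## IV. Optimal Attacking Strategies with a Strategy-Aware FC

Define
$$\Omega(s,W)=\sum_uR_0^W(u)^{1-s}R_1^W(u)^s,\qquad\Omega^*=\max_W\min_{0\le s\le1}\Omega(s,W).$$
By Chernoff's theorem [9], using $W$ in every group gives the error exponent $-\ln\min_s\Omega(s,W)$ per group.

**Theorem 2.**

*(a) If $\alpha\ge\alpha_g$, then $P_E^*=\min(P_0,P_1)$ for every $n$. If $\alpha<\alpha_g$, then $\Omega^*<1$, $P_E^*\le(\Omega^*)^n$, and $n^{-1}\ln P_E^*\to\ln\Omega^*$. This exponent is attained by using one strategy in all groups.*

*(b) If $g\ge2$ and $0<\alpha<1/2$, then flipping leaves the FC an exponent strictly larger than $-\ln\Omega^*$.*

*(c) If $g\ge3$, then $\alpha_g<1/2$.*

*Proof.* (a) The first claim follows from Lemma 1. For $\alpha<1$, all $R_h^W(u)$ are positive, and $\Omega$ is continuous, convex in $s$ and concave in $W$. By the minimax theorem it has a saddle point $(s^*,W^*)$. Strategies $W_1,\dots,W_n$ produce an error of at most $\prod_i\Omega(s^*,W_i)\le(\Omega^*)^n$, and $W^*$ attains this exponent. Finally, $\Omega^*=1$ only if $R_0^{W^*}=R_1^{W^*}$.

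(b) Suppose that flipping, denoted $W^\circ$, attains $\Omega^*$. Then $(s^*,W^\circ)$ is a saddle point. The ratio $\ell=R_1^{W^\circ}/R_0^{W^\circ}$ is a strictly increasing function of $|u|$, so $0<s^*<1$. When the whole group is Byzantine and sees $v$, first-order optimality requires its report to maximize
$$(1-s^*)P(v\mid H_0)\,\ell(u)^{s^*}+s^*P(v\mid H_1)\,\ell(u)^{s^*-1}.$$
This is strictly convex in $\ln\ell(u)$, so every maximizer has $|u|\in\{0,g\}$. Flipping a nonconstant $v$ violates this condition.

(c) Let $\alpha=1/2$. By compactness and continuity in $\alpha$, it suffices to show that $F(\varphi)<0$ for every normalized $\varphi$. Suppose that $F(\varphi)\ge0$. Flipping gives the value $0$, so $m=b-j$ attains every minimum in (1).

Let $\tau\in(0,g)$ solve $p_1^\tau q_1^{g-\tau}=p_0^\tau q_0^{g-\tau}$. The terms with $b=g$ force $\varphi(k)=0$ for $k<g-\tau$ and $\varphi(k)=1$ for $k>g-\tau$. Hence the increments $e_k=\varphi(k+1)-\varphi(k)$ are nonnegative and are supported on one index or on two adjacent indices.

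Now take $b=g-1$ and put $\Delta_h(m)=q_he_m+p_he_{m+1}$. For $1\le m\le g-2$, comparing the minimizer $m$ with $m-1$ and $m+1$ gives
$$0\ge\Delta_1(m-1)\Delta_0(m)-\Delta_0(m-1)\Delta_1(m)=\delta\,(e_m^2-e_{m-1}e_{m+1})=\delta e_m^2.$$
Since $g\ge3$, the support is $\{0\}$ or $\{g-1\}$.

In the first case $\tau\ge g-1$. But the term $(b,j)=(1,1)$ requires $p_1q_1^{g-1}\ge p_0q_0^{g-1}$, that is, $\tau\le1$. In the second case $\tau\le1$, while the term $(b,j)=(1,0)$ requires $\tau\ge g-1$. Both cases are impossible. ∎

### A. Illustrative Example

Let $g=3$ and $P_f+P_d=1$. Then $\alpha_3$ is the root in $(0,1/2)$ of
$$1-2\alpha=\tfrac12(1-\delta^2)\alpha^3.\tag{2}$$
Indeed, the total variation distances between the hypotheses for one, two and three decisions are $\delta$, $\delta$ and $(3\delta-\delta^3)/2$. Every strategy therefore satisfies
$$\mathbb E_1|u|-\mathbb E_0|u|\ge3\delta\big[1-2\alpha-\tfrac12(1-\delta^2)\alpha^3\big].$$

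At the root of (2), modify flipping in two situations. Three Byzantines all report the complement of their majority. Exactly two Byzantines with different decisions report a common fair coin with probability $\omega$. With $\sigma_i=2u_i-1$, we get $\mathbb E_1\sigma_i=0$ and
$$\mathbb E_1\sigma_1\sigma_2\sigma_3=(1-2\alpha)^3\delta^3+3\alpha^2\delta(1-\delta^2)(\bar\alpha\omega-\alpha/2).$$
This vanishes for $\omega=\alpha[3-(1-2\alpha)^2\delta^2]/(6\bar\alpha)\in(0,1)$. All odd moments then vanish, so $R_1^W$ equals its image under complementation, which is $R_0^W$. For $(P_f,P_d)=(0.4,0.6)$, as in [1], we obtain $\alpha_3\approx0.474$.

## V. Limits of Collusion

We now derive a necessary condition for blinding that does not involve $g$. For $\theta>0$, put $z=e^\theta$, $a_h=q_h+p_hz$ and $\eta=p_0z/a_0$. Let $\pi=(\bar\alpha q_0,\bar\alpha p_0,\alpha q_0,\alpha p_0)$ be the law under $H_0$ of a node's type and decision. Define
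$$J^+(\theta)=\min D\big((\chi(1-\eta),\chi\eta,k_0,k_1)\,\big\|\,\pi\big),$$
where $(\chi,k_0,k_1)$ ranges over probability vectors satisfying
$$\chi\ln\frac{a_1}{a_0}+k_1\ln\frac{p_1}{p_0}\le k_0\ln\frac{q_0}{q_1}.\tag{3}$$
Define $J^-$ in the same way, with $(p_0,p_1)$ replaced by $(q_1,q_0)$.

The next proof uses the differential identity from Herbst's argument [10], applied here with a lower bound on the entropy.

**Lemma 2.** *If $\alpha_g\le\alpha<1$ for some $g$, then*
$$\int_0^\infty\frac{J^+(\theta)+J^-(\theta)}{\theta^2}\,d\theta\le1.\tag{4}$$

*Proof.* Under a blinding strategy, $\Lambda(\theta)=g^{-1}\ln\mathbb Ee^{\theta|u|}$ is the same for both hypotheses. Put $r=\theta\Lambda'-\Lambda$, so that $(\Lambda/\theta)'=r/\theta^2$. The function $\Lambda/\theta$ is smooth at $0$. It runs from $0$ at $-\infty$ to $1$ at $+\infty$, because $|u|$ takes both values $0$ and $g$ with positive probability. Thus $\int_{\mathbb R}r(\theta)\theta^{-2}d\theta=1$.

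Fix $\theta>0$. Let $Q$ be the law of $(S,v,u)$ under $H_0$, reweighted by $z^{|u|}$ and normalized. Its relative entropy from the original law is $g\,r(\theta)$. Under $Q$, given $(S,v_S,u_S)$, the honest decisions are i.i.d. Bernoulli$(\eta)$. So the type and decision of a uniformly chosen node have a law of the form $\bar Q=(\chi(1-\eta),\chi\eta,k_0,k_1)$. Data processing, superadditivity with respect to a product measure, and convexity give $r(\theta)\ge D(\bar Q\|\pi)$.

Let $\mathcal L$ denote the likelihood ratio of a set of local decisions. Blindness gives
$$1=\frac{\mathbb E_1z^{|u|}}{\mathbb E_0z^{|u|}}=\mathbb E_Q\mathcal L(v)=\mathbb E_Q\big[\mathcal L(v_S)(a_1/a_0)^{g-|S|}\big].$$
Jensen's inequality for the logarithm yields (3). Hence $r(\theta)\ge J^+(\theta)$. Complementing all bits and exchanging the hypotheses gives $r(-\theta)\ge J^-(\theta)$. ∎

**Theorem 3.** *Let $0<P_f<P_d<1$.*

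*(a) For every $g$, $\alpha_g>1/7$.*

*(b) $\inf_g\alpha_g>\delta/(1+\delta)$. If $P_f+P_d=1$, then $\inf_g\alpha_g\ge2\delta/(1+3\delta)$.*

*Proof.* (a) Every strategy has $\mathbb E_1|u|\ge g\bar\alpha p_1$ and $\mathbb E_0|u|\le g(\bar\alpha p_0+\alpha)$. Blinding at $\alpha=1/7$ therefore requires $\delta\le1/6$. Appendix A shows that (4) then fails.

(b) Take a blinding strategy and $z\ge1$, and put $\tilde a_h=p_h+q_hz$. Computing under $H_0$ and $H_1$, respectively, we have
$$\mathbb Ez^{|u|}\le(\bar\alpha a_0+\alpha z)^g,\qquad\mathbb Ez^{g-|u|}\le(\bar\alpha\tilde a_1+\alpha z)^g.$$
Now compute each expectation under the other hypothesis, as a sum over $(S,v_S,u_S)$. By the Cauchy–Schwarz inequality, their product is at least $(\bar\alpha\sqrt{a_1\tilde a_0}+\alpha\Gamma\sqrt z)^{2g}$, where $\Gamma=\sqrt{p_0p_1}+\sqrt{q_0q_1}$. Consequently,
$$\bar\alpha\sqrt{a_1\tilde a_0}+\alpha\Gamma\sqrt z\le\sqrt{(\bar\alpha a_0+\alpha z)(\bar\alpha\tilde a_1+\alpha z)}.\tag{5}$$

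At $\alpha=\delta/(1+\delta)$, the left side minus the right side is $\alpha\Gamma\sqrt z+O(1)$ as $z\to\infty$. So (5) fails for some $z$, and it still fails for slightly larger $\alpha$. Since (5) does not involve $g$, the first claim follows. If $P_f+P_d=1$, the choice $z=(1+\delta)/(1-\delta)$ turns (5) into $2\delta\bar\alpha\le(1+\delta)\alpha$. ∎

## VI. Exact Critical Power for Large Groups of Weak Sensors

For $0<\alpha\le1/2$ and $\theta\ge0$, define
$$J(\theta)=\min_{\substack{s_0,s_1\in[0,1]\\ s_1=e^\theta s_0}}\frac{d(s_0\|\bar\alpha)+d(s_1\|\bar\alpha)}2,\qquad I(\alpha)=2\int_0^\infty\frac{J(\theta)}{\theta^2}\,d\theta.\tag{6}$$
By Pinsker's inequality, $J(\theta)$ is at least the squared distance from $(\bar\alpha,\bar\alpha)$ to the line $s_1=e^\theta s_0$, which is $\bar\alpha^2(1-1/\cosh\theta)$. The choice $s_1=\bar\alpha$ gives an upper bound. Thus
$$\frac{\bar\alpha^2\theta^2}{2+\theta^2}\le J(\theta)\le\frac12\min\Big\{\frac{\bar\alpha}\alpha\theta^2,\ \ln\frac1\alpha\Big\}.\tag{7}$$

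By dominated convergence, $I$ is continuous. It is strictly decreasing, because $d(\kappa s\|\kappa\bar\alpha)\le\kappa\,d(s\|\bar\alpha)$ for $0<\kappa<1$. By (7), $I(\alpha)>2.22\,\bar\alpha^2$, so $I(0.32)>1$.

Put $t=\tanh(\theta/2)$ and $C=\ln\cosh(\theta/2)$. At $\alpha=1/2$, the choice $s_0+s_1=1$ gives $J\le\theta C'-C$, and (7) makes this strict for large $\theta$. Hence $I(1/2)<2\lim_{\theta\to\infty}C/\theta=1$. There is therefore a unique $\alpha^*\in(0.32,0.5)$ with
$$I(\alpha^*)=1.\tag{8}$$
Numerical quadrature gives $\alpha^*\approx0.38$. The proofs do not use this approximation.

Lemma 2 will show that $\alpha^*$ is necessary in the limit. The main task is to show that it is sufficient. Until Theorem 4, we fix $\alpha^*<\alpha<\alpha'<1/2$. Nodes are Byzantine with probability $\alpha'$, and $\alpha$ is the parameter used in (6).

### A. An Extremal Curve

Let $(s_0,s_1)$ be the minimizer in (6), and put $\zeta=(1-I(\alpha))/2>0$. Define the following functions of $\theta$:
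$$M=\theta\Big(\zeta+\int_0^\theta\frac{J(x)}{x^2}\,dx\Big),\qquad\beta=1-\frac{s_0+s_1}2,\qquad y=M'-\frac{(1-\beta)t}2,$$
$$\mu=\frac\beta2+y,\qquad\nu=\frac\beta2-y,\qquad\psi=d(\beta\|\alpha)+\beta\,d\Big(\frac{1-s_1}{2\beta}\,\Big\|\,\frac12\Big).$$
Note that $1-s_1=\beta-(1-\beta)t$. These functions describe $\beta g$ Byzantines who see $(1-s_1)g/2$ ones, an event of exponent $\psi$, and who report $\mu g$ ones and $\nu g$ zeros.

**Lemma 3.**

*(i) The functions $\beta$ and $\mu$ increase strictly, and $\nu$ decreases strictly. At $\theta=0$, $(\beta,y,\psi)=(\alpha,\zeta,0)$. As $\theta\to\infty$, $(s_1,\beta,\nu)\to(\bar\alpha,(1+\alpha)/2,0)$.*

*(ii) $\psi=\theta y+(1-\beta)C-M$ and $\psi'=\mu'\ln(1+t)+\nu'\ln(1-t)$.*

*(iii) $M\ge\ln(\bar\alpha e^C+\alpha)$.*

*Proof.* See Appendix B. ∎

We parametrize the curve by $y\in[\zeta,y_\infty]$, where $y_\infty=(1+\alpha)/4$ corresponds to $\theta=\infty$. We extend it to $y\in[0,\zeta]$ by setting $\theta=t=\psi=0$, $\beta=\alpha$ and $(\mu,\nu)=(\alpha/2+y,\alpha/2-y)$.

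### B. The Weak-Sensor Functional

Given $\varphi$, let $f(m,l)=\mathbb E\varphi(m+X)$ with $X\sim\mathrm{Bin}(g-m-l,1/2)$. We call $b=m+l$ the *level* of $(m,l)$. For $b<g$, put
$$G(m,l)=f(m+1,l)-f(m,l)=f(m,l)-f(m,l+1).$$
Both $f$ and $G$ are martingales along the random walk that increments $m$ or $l$ with equal probability. Define
$$c(j;m,l)=\mathbb E\big[(2j+2X-g)\varphi(m+X)\big]=(2j-b)f(m,l)+(g-b)G(m,l),$$
with the last term omitted when $b=g$. With $w_b=\mathsf B_{g,\alpha'}(b)$, let
$$\Phi_b=\sum_j\mathsf B_{b,1/2}(j)\min_{m+l=b}c(j;m,l),\qquad\Phi(\varphi)=\sum_bw_b\Phi_b.$$

Each bracket in (1) is the difference of a polynomial at $p_1$ and $p_0$. Its derivative at $1/2$ is $2\mathsf B_{b,1/2}(j)\,c(j;m,b-m)$. Hence, for fixed $g$ and Byzantine probability $\alpha'$,
$$F(\varphi)/\delta\to2\Phi(\varphi)\quad\text{as }p_0,p_1\to1/2,\tag{9}$$
uniformly over normalized $\varphi$.

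We will show that $\Phi(\varphi)<0$ for every nonconstant $\varphi$ once $g$ is large. Put $i_0=\lfloor\alpha g/2\rfloor$, $b_0=2i_0$, $\gamma_i=G(i,i)$ and $\gamma=\gamma_{i_0}$. Also put
$$T_b=\sum_{b'\ge b}w_{b'},\qquad L=g\sum_{b<b_0}w_b\,\gamma^+_{\lfloor b/2\rfloor},\qquad K=L+2g\gamma^+.$$

**Lemma 4.** *If some nonconstant $\varphi$ has $\Phi(\varphi)\ge0$, then there is one with $\varphi(g-k)=-\varphi(k)$ for all $k$. For such a function, $K>0$ and $T_{b_0}\Phi_{b_0}\ge-L$. Moreover, with $b=m+l$,*
$$G(m,l)\ge-\frac K{T_b}\quad(b<g),\qquad c(j;m,l)\ge-\frac K{T_b\,\mathsf B_{b,1/2}(j)}\quad(b\ge b_0).\tag{10}$$

*Proof.* An extra Byzantine can report truthfully, so $\Phi_b$ is nonincreasing in $b$. For nonconstant $\varphi$, we have
$$\Phi_g=-(\max\varphi-\min\varphi)\sum_j\mathsf B_{g,1/2}(j)(2j-g)^+<0.$$
Thus $\Phi(\varphi)\ge0$ implies $\Phi_0>0$. Each $\Phi_b$ is concave in $\varphi$ and invariant under $\varphi(k)\mapsto-\varphi(g-k)$, and $\Phi_0$ is linear. The average of $\varphi$ and its reflection therefore has $\Phi\ge0$ and $\Phi_0>0$. In particular, it is nonconstant. For this function,
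$$f(l,m)=-f(m,l),\qquad G(l,m)=G(m,l),\qquad f(i,i)=0.$$

For $i\le i_0$ and $b\ge2i$, report $i$ ones, $i$ zeros and $b-2i$ fair coins. The resulting average of $c$ is $(g-b)\gamma_i$ for every $j$. So
$$\min_{m+l=b}c(j;m,l)\le g\gamma_i^+.\tag{11}$$
Use $i=\min(i_0,\lfloor b/2\rfloor)$. The levels below $b_0$ then contribute at most $L$ to $\Phi$, and any set of the other levels contributes at most $g\gamma^+$. Monotonicity of $\Phi_b$ now gives $T_{b_0}\Phi_{b_0}\ge-L$ and
$$T_b\Phi_b\ge-(L+g\gamma^+)\quad\text{for all }b.$$

Taking $b=g$ shows that $K>0$. Reporting $(m,l)$ regardless of $j$ gives $\Phi_b\le(g-b)G(m,l)$, which proves the first inequality in (10). For $b\ge b_0$, (11) gives $\Phi_b\le g\gamma^++\mathsf B_{b,1/2}(j)\,c(j;m,l)$, which proves the second. ∎

Next we follow the curve on the lattice. For $0\le k\le k_\infty=\lceil2gy_\infty\rceil$, let a subscript $k$ on a curve quantity denote its value at $y=\min(k/(2g),y_\infty)$. Define
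$$l_k=i_0-\lfloor g(\alpha/2-\nu_k)\rfloor,\qquad m_k=l_k+k,\qquad b_k=m_k+l_k.$$
By Lemma 3(i), $0\le\nu_k-\nu_{k+1}\le1/g$. Each step of this path therefore either increments $m$ or decrements $l$. The path starts at $(i_0,i_0)$ and ends on the axis $l=0$. It satisfies $(m_k,l_k)=g(\mu_k,\nu_k)+O(1)$, and $b_0\le b_k<g$ for large $g$.

All error terms below are uniform in $\varphi$ and in the indices.

**Lemma 5.** *For $\varphi$ as in Lemma 4, $f(m_k,l_k)\le K\exp(g\psi_k+o(g))$.*

*Proof.* Consider step $k<k_\infty$. Let $(m,l)$ be its endpoint of lower level, and let $b$ be that level. Take
$$j=\Big\lfloor\frac{b-(g-b)t_k}2\Big\rfloor,\qquad E_k=\frac K{T_b\,\mathsf B_{b,1/2}(j)}.$$
Then $j=g(1-s_{1,k})/2+O(1)$. Since $s_1$ is bounded away from $1$, we have $0\le j\le b$ for large $g$. Also $T_b\ge\mathsf B_{g,\alpha}(b)$, so the usual binomial estimates give $E_k\le K\exp(g\psi_k+o(g))$.

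Apply the second inequality in (10) if $f(m,l)\ge0$, and the first otherwise. In both cases,
$$G(m,l)\ge t_kf(m,l)^+-E_k.$$
Writing $x_k=f(m_k,l_k)^+$, we obtain
$$x_k\le\kappa_kx_{k+1}+E_k,\tag{12}$$
where $\kappa_k=1/(1+t_k)$ if the step increments $m$, and $\kappa_k=1-t_k$ if it decrements $l$.

At the last point $(b,0)$, take $j=\lfloor b-(g+1)/2\rfloor$ and define $E_{k_\infty}$ by the same formula. The same estimate holds, because $t_{k_\infty}=1$. Now $b-2j\ge g-b+1$. If $f(b,0)\ge0$, then (10) gives
$$f(b,0)\le E_{k_\infty}-(g-b)f(b,1),\qquad f(b,1)=\sum_{i=1}^{b-1}G(i,1)\ge-gE_{k_\infty}.$$
Thus $x_{k_\infty}\le(g^2+1)E_{k_\infty}$. Iterating (12) yields
$$x_k\le(g^2+1)\sum_{i\ge k}E_i\prod_{k\le r<i}\kappa_r.$$

It remains to verify that
$$-\sum_{k\le r<i}\ln\kappa_r=\sum_{k\le r<i}\big[(m_{r+1}-m_r)\ln(1+t_r)+(l_{r+1}-l_r)\ln(1-t_r)\big]\ge g(\psi_i-\psi_k)-o(g).$$
By Lemma 3(ii), $\psi_i-\psi_k$ is the corresponding integral along the curve. Truncate $-\ln(1-t)$ at a large constant. This lowers the sum, and it changes the integral arbitrarily little because $\psi$ is bounded. The integrands are now bounded and monotone. Summation by parts shows that the sum differs from $g$ times the integral by $O(1)$. ∎

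**Lemma 6.** *For all sufficiently large $g$, $\Phi(\varphi)<0$ for every nonconstant $\varphi$.*

*Proof.* Suppose otherwise, and take $\varphi$ as in Lemma 4. We first show that the levels below $b_0$ are negligible. We then show that $f$ must grow faster on level $b_0$ than Lemma 5 permits.

*Step 1: the low levels.* Let $i<i_0$ and $x=2i/g$. Start the random walk at $(i+1,i)$, where $f=\gamma_i$. Stop it when it meets the diagonal or the path.

The walk stops before level $g$. Indeed, when its coordinates differ by $k\ge1$, consider $b_k$ minus its level. This gap is even, is initially positive, and changes by $0$ or $-2$ at each step. It cannot be positive at $k=k_\infty$ or at level $g$.

Since $f$ vanishes on the diagonal,
$$\gamma_i=\sum_{k\ge1}P\big(\text{the walk stops at }(m_k,l_k)\big)\,f(m_k,l_k).$$
For $0\le t<1$, the function $(1+t)^m(1-t)^l$ is also a martingale. The probability in the $k$th term is therefore at most $(1+t)^{i+1-m_k}(1-t)^{i-l_k}$.

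Fix a large $\Theta$. If $\theta_k\le\Theta$, take $t=t_k$. By Lemma 5 and Lemma 3(ii), the $k$th term is at most
$$K\exp\big(g[(1-x)C(\theta_k)-M(\theta_k)]+o(g)\big)\le K\exp\big(g\,d(x\|\alpha)+o(g)\big).$$
The last inequality uses $(1-x)C-d(x\|\alpha)\le\ln(\bar\alpha e^C+\alpha)$ and Lemma 3(iii). If $\theta_k>\Theta$, take $t=\tanh(\Theta/2)$. Monotonicity of $\mu$ and $\nu$ gives the same bound with an extra factor $\exp(g[\psi(\infty)-\psi(\Theta)])$. Since $\Theta$ is arbitrary,
$$\gamma_i\le K\exp\big(g\,d(x\|\alpha)+o(g)\big).$$

Now $w_b\le\exp(-g\,d(b/g\|\alpha'))$, and $d(x\|\alpha')-d(x\|\alpha)\ge d(\alpha\|\alpha')$ for $x\le\alpha$. Hence $L\le K\exp(-g\,d(\alpha\|\alpha')+o(g))$. Since $T_{b_0}\to1$, Lemma 4 shows that for large $g$,
$$\gamma>0,\qquad K\le3g\gamma,\qquad\Phi_{b_0}\ge-\gamma.\tag{13}$$

*Step 2: growth on level $b_0$.* For $0\le k\le\zeta g$, let $U_k$ and $G_k$ be the values of $f$ and $G$ at $(i_0+k,i_0-k)$. This is point $2k$ of the path, and $\psi_{2k}=0$. So Lemma 5 gives
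$$U_k\le Ke^{o(g)}.\tag{14}$$
Below, $c_1,\dots,c_4$ are positive constants depending only on $\alpha$.

From $\Phi_{b_0}\le(g-b_0)G_k$ and (13), we get $G_k\ge-2\gamma/g$. Thus
$$U_{k+1}=U_k+G_k+G_{k+1}\ge U_k+G_k-2\gamma/g.\tag{15}$$
Since $U_0=0$ and $G_0=\gamma$, this gives $U_1\ge\gamma/2$.

Report $(i_0+k,i_0-k)$ when $2j\le b_0$, and its mirror image otherwise. We obtain
$$-\gamma\le\Phi_{b_0}\le-U_k\,\mathbb E|2j-b_0|+(g-b_0)G_k,$$
where $j\sim\mathrm{Bin}(b_0,1/2)$ and $\mathbb E|2j-b_0|\ge\sqrt{b_0/3}$. By (15) and induction, $U_{k+1}\ge(1+c_1/\sqrt g)U_k$ for $k\ge1$. Therefore
$$z_k:=\ln(U_k/K)\ge c_2\sqrt g\qquad\text{for }\zeta g/2\le k\le\zeta g.$$

For these $k$ and $0\le t\le\alpha/4$, take $j=\lfloor(b_0-(g-b_0)t)/2\rfloor$. Then $T_{b_0}\mathsf B_{b_0,1/2}(j)\ge g^{-2}e^{-c_3gt^2}$, so (10) gives
$$G_k\ge tU_k-Kg^2e^{c_3gt^2}.$$
Choose $t=\sqrt{z_k/(2c_3g)}$, which is $o(1)$ by (14). The subtracted term becomes $g^2e^{-z_k/2}U_k$. Both it and $2\gamma/g$ are $o(tU_k)$. Hence (15) yields $z_{k+1}\ge z_k+t/2$, and so
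$$\sqrt{z_{k+1}}\ge\sqrt{z_k}+c_4/\sqrt g.$$
After $\zeta g/2-O(1)$ steps, $z_k$ is at least a positive constant times $g$. This contradicts (14). ∎

**Theorem 4.** *Let $\alpha^*$ be the root of (8). As $g\to\infty$ and $(P_f,P_d)\to(1/2,1/2)$ with $P_f<P_d$, at arbitrary relative rates,*
$$\alpha_g\longrightarrow\alpha^*.$$
*The same limit holds for $\inf_g\alpha_g$ as $(P_f,P_d)\to(1/2,1/2)$.*

*Proof.* Fix $\alpha^*<\alpha'<1/2$, and let Lemma 6 hold for $g\ge g_0$. By (9) and compactness, $F<0$ on all normalized functions, simultaneously for $g_0\le g<2g_0$, once $(P_f,P_d)$ is close enough to $(1/2,1/2)$. Lemma 1 gives blinding strategies at $\alpha'$ for these sizes. Every larger group splits into subgroups of these sizes, which can be attacked independently. Thus $\alpha_g\le\alpha'$ for all $g\ge g_0$.

For the lower bound, fix $0<\alpha<\alpha^*$ and $\theta>0$. Divide (3) by $\delta$ and let $p_0,p_1\to1/2$. The constraint becomes $\chi t+k_1\le k_0$, which says that decision $1$ has total mass at most $1/2$. By compactness, $\liminf J^\pm(\theta)$ is at least the minimum of this limiting problem.

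Its objective is strictly convex. The unconstrained minimizer has $k_0=k_1$ and $\chi>0$, and so is infeasible. The constraint is therefore tight at the optimum. The substitution $s_0=2\chi(1-\eta)$, $s_1=2\chi\eta$ then identifies the minimum as $J(\theta)$.

By Fatou's lemma, the integral in (4) has lower limit at least $I(\alpha)>1$. Hence, near $(1/2,1/2)$, Lemma 2 gives $\alpha_g>\alpha$ for every $g$. ∎

## VII. Conclusion and Future Work

Collusion within known groups changes both parts of Theorem 1. Flipping ceases to be optimal with groups of two, and the critical power falls below $1/2$ with groups of three. No group size brings it down to $1/7$, or to the threshold for Byzantines that know the hypothesis. For large groups with $P_f$ and $P_d$ near $1/2$, the limiting critical power is exactly $\alpha^*$.

For general $(P_f,P_d)$, we have a finite criterion for each $g$ and bounds that hold for all $g$, but no closed form for $\inf_g\alpha_g$. Finding one remains open, as does finding the best constant in Theorem 3(a). Our lower bounds also do not cover coalitions that cross the group boundaries while merely keeping the error from vanishing, without exact blinding.

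## Appendix A: Failure of (4) for $\alpha=1/7$ and $\delta\le1/6$

Put $A=\ln(q_0/q_1)$ and $B=\ln(p_1/p_0)$. For a feasible point of (3), let $Z=\chi(1-\eta)+k_0$ be the mass of decision $0$. Jensen's inequality gives $\ln(a_1/a_0)\ge\eta B-(1-\eta)A$. Hence (3) implies $Z\ge B/(A+B)$.

Let $\sigma=\chi(1-\eta)/Z$. By the chain rule, the objective is at least $Z\,d(\sigma\|\bar\alpha)$. Put $Y=6\ln(1+(z-1)/6)$. Since $a_0\ge1$ and $\delta\le1/6$,
$$a_0\ln(a_1/a_0)\ge\ln(1+\delta(z-1))\ge\delta Y.$$
Dropping $k_1$ from (3) and using $1-\eta=q_0/a_0$, we get $\sigma\le y_+/(y_++Y)$, where $y_+=q_0A/\delta$.

The function $d_-(\sigma)=d(\min(\sigma,\bar\alpha)\|\bar\alpha)$ is convex and nonincreasing. The same argument for $J^-$, with $y_-=p_1B/\delta$, gives
$$J^++J^-\ge\frac B{A+B}\,d_-\Big(\frac{y_+}{y_++Y}\Big)+\frac A{A+B}\,d_-\Big(\frac{y_-}{y_-+Y}\Big).$$
The map $y\mapsto d_-(y/(y+Y))$ is also convex and nonincreasing. Since $A\le\delta/q_1$ and $B\le\delta/p_0$,
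$$\frac{By_++Ay_-}{A+B}=\frac{1+\delta}{\delta/A+\delta/B}\le\frac{1+\delta}{1-\delta}\le\frac75.$$
Therefore $J^+(\theta)+J^-(\theta)\ge V(\theta):=d_-(7/(7+5Y))$, which is nondecreasing in $\theta$. Direct evaluation gives the following lower bounds.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $V(5/k)\ge$ | 1.57 | 1.14 | 0.79 | 0.55 | 0.39 | 0.28 | 0.20 | 0.15 |

Thus
$$\int_0^\infty\frac{V(\theta)}{\theta^2}\,d\theta=\int_0^\infty V(1/x)\,dx\ge\frac15\sum_{k=1}^8V(5/k)\ge\frac{5.07}5>1.\qquad∎$$

## Appendix B: Proof of Lemma 3

(i) Along the constraint segment in (6), the objective is strictly convex and has infinite slopes at both ends. Its minimizer is therefore unique, interior and smooth in $\theta$. At $\theta=0$, it is $s_0=s_1=\bar\alpha$.

Put $\rho=\bar\alpha/\alpha>1$ and
$$\xi_1=\ln\frac{s_1}{\rho(1-s_1)},\qquad\xi_0=-\ln\frac{s_0}{\rho(1-s_0)}.$$
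Stationarity and the envelope theorem give
$$\lambda:=J'=s_1\xi_1/2=s_0\xi_0/2.$$
For $\theta>0$ we have $s_1>s_0$, so $\xi_0$ and $\xi_1$ are positive, and $\xi_1=e^{-\theta}\xi_0$. As $\theta\to\infty$, we have $s_0\to0$, hence $\lambda\to0$, and hence $s_1\to\bar\alpha$.

The definition of $M$ gives $\theta M'-M=J$, $M''=\lambda/\theta$, $M'(0)=\zeta$ and $M'(\infty)=1/2$. Since $\nu=(1-s_0)/2-M'$, the stated endpoint values follow.

Put $A_1=1/(1-s_1)=1+\rho e^{\xi_1}$, $A_0=1/(1-s_0)=1+\rho e^{-\xi_0}$ and $\Delta=\xi_0A_1+\xi_1A_0$. Differentiating $s_1\xi_1=s_0\xi_0$ and $s_1=e^\theta s_0$ gives
$$\frac{s_0'}2=-\frac{\lambda(\xi_1+A_1)}\Delta,\qquad\frac{s_1'}2=\frac{\lambda(A_0-\xi_0)}\Delta.$$
With $x=\xi_0-\theta$, it follows that
$$\beta'=\frac{\lambda(\xi_0+\xi_1+A_1-A_0)}\Delta>0,\qquad\nu'=-\frac\lambda{\theta\Delta}\big[xA_1+\xi_1(A_0-\theta)\big].$$
Since $\mu=\beta-\nu$, it remains to show that the bracket is positive.

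The constraint $s_1=e^\theta s_0$ can be written as
$$e^x=\frac{\rho+e^{-\xi_1}}{1+\rho e^{-\xi_0}}=\rho(1-e^{-\theta})+e^{-\xi_1}.$$
The first form gives $x>0$, because $\rho>1$ and $\xi_1<\xi_0$. As $A_0>1$, this settles the case $\theta\le1$.

Let $\theta>1$. If $x<1/5$, then $\xi_1=(\theta+x)e^{-\theta}<0.45$. The second form then gives $e^x>1.26>e^{1/5}$, a contradiction. So $x\ge1/5$. Finally, $A_1\ge2$, $(\theta-1)e^{-\theta}<0.14$ and $\theta(\theta-1)e^{-\theta}<0.31$. The bracket is therefore at least
$$2x-(\theta+x)(\theta-1)e^{-\theta}>1.86x-0.31>0.$$

(ii) The number $J$ is the relative entropy of $\frac12(s_0,s_1,1-s_0,1-s_1)$ from $\frac12(\bar\alpha,\bar\alpha,\alpha,\alpha)$. Conditioning on the node's type gives
$$J=\psi+(1-\beta)(\theta t/2-C).$$
Together with $J=\theta M'-M$, this is the first identity. Differentiating it and using $C'=t/2$ gives $\psi'=\theta y'-C\beta'$. This is the second identity, since $\ln(1\pm t)=\pm\theta/2-C$.

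(iii) For $\theta\le\sqrt3$, (7) and Jensen's inequality give
$$M\ge\bar\alpha^2\theta\int_0^\theta\frac{dx}{2+x^2}\ge\frac{\bar\alpha^2\theta^2}{2+\theta^2/3}\ge\frac{\bar\alpha\theta^2}6\ge\bar\alpha\big(\cosh(\theta/2)-1\big)\ge\ln(\bar\alpha e^C+\alpha).$$
For $\theta\ge\sqrt3$, the upper bound in (7) gives
$$M=\frac\theta2-\theta\int_\theta^\infty\frac{J(x)}{x^2}\,dx\ge\frac\theta2+\ln\sqrt\alpha.$$
Since $\alpha>0.32$, we also have
$$e^{-\theta/2}(\bar\alpha e^C+\alpha)=\bar\alpha\,\frac{1+e^{-\theta}}2+\alpha e^{-\theta/2}\le0.59\bar\alpha+0.43\alpha<0.54<\sqrt\alpha.$$
The last two displays prove the claim. ∎
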